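# Nonlinear Robust Mean-Square Output Regulation: the Entropy and the Spectrum of the Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite bank of linear oscillators can regulate an uncertain minimum-phase nonlinear plant when the exogenous signals are periodic. We determine what can be achieved when they are generated by an arbitrary smooth flow on a compact set. The error is measured in root mean square, and only bounds are known on the way the exosystem enters the plant. Regulators may be infinite-dimensional, but must have a finite short-time gain and a noise sensitivity that is uniform over the uncertainty. We treat two families of plants with relative degree one: minimum-phase normal forms, and small Lipschitz perturbations of a stabilisable and detectable square linear system without imaginary zeros, which may be non-minimum phase. For both we prove upper and lower bounds on the best achievable error, matching up to constants, in terms of the topological entropy $h$ of the exosystem. For normal forms, with disturbances of size $r$ and a large enough gain $\Lambda$, this error is of order $r\min\{\Lambda^{-1},h^{1/2}\Lambda^{-3/2}\}$. Zero error is achievable if and only if $h=0$, and one nonlinear regulator achieves it for all such exosystems. It is achievable by a stabilising linear regulator if and only if every invariant measure of the exosystem has singular spectrum.

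**Keywords** Nonlinear output regulation · Internal model principle · Topological entropy · Koopman spectrum · Non-minimum phase systems

## 1 Introduction

Robust output regulation asks for a feedback that removes from a measured error the effect of signals generated by an autonomous exosystem, and that keeps doing so when the plant differs from its model. In the linear theory of Francis, Wonham and Davison [6, 9], this is obtained by placing a copy of the exosystem in the regulator. For a nonlinear plant a copy is not enough, because the input to be generated is a nonlinear function of the state of the exosystem. When the plant is known and minimum phase, any exosystem evolving on a compact set can be handled [14]. When that function is uncertain, smooth finite-dimensional regulators fail in general, even for a harmonic exosystem [4].

Astolfi, Praly and Marconi [3] showed that this obstruction disappears in infinite dimension if the signals have a known period. Their regulator contains one linear oscillator for each harmonic, and it works for all minimum-phase plants obeying given bounds. They leave open the case of an uncertain period, and that of plants which are not in normal form or not minimum phase.

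A more basic question lies behind these. Periodicity helps because all functions of a periodic signal share one countable set of frequencies. Which property of an exosystem is really needed for a robust internal model to exist? Which is needed for it to consist of linear oscillators?

We answer both questions for two families of plants with relative degree one. The first is modelled on that of [3]. The second is a Lipschitz neighbourhood of a linear plant which may have unstable zeros, but no imaginary ones. As in [3], only bounds are known on the terms through which the exosystem acts. Errors and noises are measured in root mean square. Regulators must have a finite short-time gain, and a noise sensitivity that is uniform over the family. In this setting we prove the following.

- The best achievable error is determined, up to constants, by the topological entropy $h$ of the exosystem, and it is of order $\sqrt h$ for small $h$. The lower bound holds for every exosystem, even when the designer knows it. The upper bound is attained by a regulator that uses no information on the exosystem.
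- For minimum-phase plants, the error $r/\Lambda$ guaranteed by a high-gain feedback can be improved by a factor of order $\min\{1,\sqrt{h/\Lambda}\}$, and by no more. If the nominal plant has an unstable zero, the lower bound holds for all regulators that keep the state bounded, whatever their gain.
- Exact regulation is possible if and only if $h=0$.
- Exact regulation by a stabilising linear regulator, even a time-varying one, is possible if and only if the exosystem has singular spectrum. A continuum of linear oscillators then suffices.

The mean-square formulation cannot be avoided in these statements: for some exosystems of zero entropy, no regulator of finite gain makes the error converge pointwise (Remark 2).

The main difficulty in the construction is that a signal of small entropy need not be close to any finite sum of sinusoids. We therefore replace the bank of oscillators by a bank of candidate inputs, weighted according to the error they would have produced. The main difficulty in the lower bound is that the past of a smooth function of a chaotic flow may well determine its future. We show that a noise of arbitrarily small power can turn a suitable smooth function into a signal carrying independent random symbols.

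Section 2 formulates the problem. Section 3 contains the regulators, the theorems and a comparison with earlier work. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

*Notation.* $|\cdot|$ is the Euclidean or induced norm, and logarithms are natural. For a signal $a$ on $[0,\infty)$,
$$\|a\|_T:=\Big(\int_0^T|a(t)|^2dt\Big)^{1/2},\qquad \|a\|:=\limsup_{T\to\infty}T^{-1/2}\|a\|_T .$$
The Laplace variable is $\lambda$. A transfer matrix and its zero-state input-output operator are denoted by the same letter.

## 2 Problem Statement

The exosystem is
$$\dot w=s(w),\qquad w\in W, \tag{1}$$
where $s$ is a $C^\infty$ vector field on $\mathbb R^{n_w}$ and $W$ is a compact invariant set. Uncertain constant parameters may be included in $w$. After modifying $s$ away from $W$, its flow $\phi_t$ is complete. We write $L_sg:=\frac{\partial g}{\partial w}s$.

Let $\#(L,\delta)$ be the least number of orbit segments of duration $L$ in $W$ such that every other one stays within distance $\delta$ of one of them. The *topological entropy* of (1) is
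$$h:=\sup_{\delta>0}\ \limsup_{L\to\infty}\frac1L\log \#(L,\delta).$$
Given an invariant probability measure $\mu$ and a continuous $q:W\to\mathbb R$, the *spectral measure* $\Sigma_{q,\mu}$ is the finite positive measure on $\mathbb R$ defined by
$$\int_{\mathbb R} e^{i\omega t}\,\Sigma_{q,\mu}(d\omega)=\int_W q(\phi_tw)\,q(w)\,\mu(dw).$$
We say that (1) has *singular spectrum* if $\Sigma_{q,\mu}$ is singular with respect to Lebesgue measure for every $q$ and every invariant $\mu$, ergodic or not.

The plants have input $u\in\mathbb R^m$ and error $e\in\mathbb R^m$, and belong to one of the following families. All inequalities are required for $w\in W$.

**Definition 1 (Family $\mathcal M$).** *Given $\ell,\alpha,\beta,r>0$, the family $\mathcal M$ consists of the plants with $m=1$,*
$$\dot x=f(w,x,e),\qquad \dot e=q(w,x,e)+u, \tag{2}$$
*where $x$ has any finite dimension, possibly zero, and the following hold.*

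- *$f,q$ are continuous and locally Lipschitz in $(x,e)$, with*
$$|q(w,0,0)|\le r,\qquad |q(w,x,e)-q(w,0,0)|\le\ell(|x|+|e|).$$
- *There is a $C^1$ function $V(w,x)\ge|x|^2$ whose derivative along (1), (2) satisfies $\dot V\le-\alpha V+\beta e^2$.*

*Its nominal plant is the integrator $(A_0,B_0,C_0)=(0,1,1)$.*

These are global versions of the assumptions of [3], with an arbitrary exosystem. Local versions are treated in Remark 1.

**Definition 2 (Family $\mathcal N$).** *Let the nominal plant $(A_0,B_0,C_0)$ be stabilisable and detectable, with $C_0B_0$ invertible and no invariant zero on the imaginary axis. Given $\ell,r>0$, the family $\mathcal N$ consists of the plants*
$$\dot x=A_0x+B_0u+f(w,x),\qquad e=C_0x+g(w,x), \tag{3}$$
*where $f$ is continuous, $g$ is $C^1$, both are $\ell$-Lipschitz in $x$, and*
$$|f(w,0)|\le r,\qquad |g(w,0)|\le r,\qquad |L_sg(w,x)|\le r+\ell|x| .$$

Both families contain the linear plants
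$$\dot x=A_0x+B_0u,\qquad e=C_0x+g(w), \tag{4}$$
with $g$ smooth and $|g|,|L_sg|\le r$ on $W$. In the case of $\mathcal M$, system (4) reads $\dot e=L_sg(w)+u$.

The regulator measures $y=e+v$, where the noise $v$ is bounded and measurable. A *regulator* is any causal map $y\mapsto u$ between locally square integrable signals for which the closed loop has a unique solution on every interval $[0,T]$. Its dimension is not restricted.

We say that it has *gain* $\Lambda$ if, whenever two inputs $y,y'$ coincide on $[0,t]$, the corresponding outputs satisfy
$$\|u-u'\|_{L^2(t,t+\tau)}\le\Lambda\,\|y-y'\|_{L^2(t,t+\tau)}\qquad\forall\,\tau\in(0,1/\Lambda]. \tag{5}$$
The feedback $u=-\Lambda y$ has gain $\Lambda$, and every globally Lipschitz state-space regulator has some finite gain. Condition (5) excludes sliding modes and gains that grow without bound. It places no restriction on the use of old measurements.

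**Definition 3 (Accuracy).** *A regulator achieves accuracy $\mathbf e\ge0$ on a family if there is $\gamma<\infty$ such that*
$$\|e\|\le\mathbf e+\gamma\|v\| \tag{6}$$
*for every plant of the family, all initial states of the plant and of (1), and every noise. Regulation is exact if $\mathbf e=0$. The infimum of the accuracies achieved by regulators of gain $\Lambda$ is denoted by $\mathbf e_\Lambda$.*

## 3 Main Results

### 3.1 Internal-Model Based Regulator Design

The regulator is the sum of a stabiliser and of an internal-model unit with output $\hat u$. For $\mathcal M$ and $\mathcal N$ we take, respectively,
$$u=-\sigma y+\hat u\qquad\text{and}\qquad \dot\chi=A_c\chi+B_cy,\quad \chi(0)=0,\quad u=C_c\chi+\hat u. \tag{7}$$
Here $(A_c,B_c,C_c)$ is a fixed stabiliser of the nominal plant such that $A_c$ has no imaginary eigenvalue. A small shift of $A_c$ always ensures this. The stabilised nominal plant is $(A,B,C)=(-\sigma,1,1)$ in the first case, and
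$$A=\begin{pmatrix}A_0&B_0C_c\\B_cC_0&A_c\end{pmatrix},\qquad B=\begin{pmatrix}B_0\\0\end{pmatrix},\qquad C=\begin{pmatrix}C_0&0\end{pmatrix}$$
in the second. Let $P(\lambda):=C(\lambda I-A)^{-1}B$. The next lemma contains everything that our positive results use about the plant.

**Lemma 1.** *For $\mathcal M$ there is $\sigma^\star$, depending only on $\ell,\alpha,\beta$, and for $\mathcal N$ there are $\ell^\star,k^\star>0$, depending only on the nominal plant and its stabiliser, such that the following holds. Let $\sigma\ge\sigma^\star$ and $R:=r$, respectively $\ell\le\ell^\star$ and $R:=k^\star r$.*

1. *$P(i\omega)$ is invertible for all $\omega\in\mathbb R$. There are a stable strictly proper rational matrix $G$ and $\epsilon_0>0$ such that*
$$|G(\lambda)P(\lambda)^{-1}|\le\tfrac14\qquad\text{for }0\le\operatorname{Re}\lambda\le\epsilon_0. \tag{8}$$
2. *Each plant admits a continuous $u^\star:W\to\mathbb R^m$, with $|u^\star|\le R$, such that its solutions under (7) satisfy, with $\tilde u:=\hat u-u^\star(w)$,*
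$$\|e-P\tilde u\|_T\le\|G\tilde u\|_T+c\|v\|_T+c_0\qquad\forall\,T\ge0. \tag{9}$$
*Neither $G$ nor $c$ depends on the plant, on $r$ or on the exosystem. The number $c_0$ depends only on the plant and the initial state, and it vanishes for the nominal plant at rest.*
3. *These solutions are complete if $\hat u$ is locally bounded, and bounded if $\hat u$ is bounded.*

From now on, $\sigma\ge\sigma^\star$ is assumed for $\mathcal M$, and $\ell\le\ell^\star$ for $\mathcal N$.

We next choose the candidate inputs. A *dictionary* is a nonempty finite set of functions, called words, on an interval $[0,L)$ with $L$ a positive integer. Each word is a step function with finitely many rational breakpoints and with values in $\{Rz:z\in\mathbb Q^m,\ |z|\le1\}$. There are countably many dictionaries, which we number by $j\ge1$. Let $\rho_j$ be the law of the signal obtained by concatenating independent, uniformly distributed words of the $j$-th dictionary, and let $\rho:=\sum_j2^{-j}\rho_j$.

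The internal-model unit has one component for each candidate $a$, and starts from zero:
$$\begin{aligned}
\dot{\hat\xi}&=A\hat\xi+B\hat u, & \dot\xi_a&=A\xi_a+Ba(t),\\
y_a&=y+C(\xi_a-\hat\xi),\qquad & \dot J_a&=|y_a|^2,
\end{aligned}
\qquad
\hat u=\frac{\int a(t)\,e^{-\eta J_a}\rho(da)}{\int e^{-\eta J_a}\rho(da)} . \tag{10}$$
Its parameter is
$$\eta:=\frac1{4b'b^2|C|R^2},\qquad b:=\int_0^\infty|e^{At}B|\,dt,\qquad b':=\sup_{\omega\in\mathbb R}|C(i\omega I-A)^{-1}| . \tag{11}$$
The signal $y_a$ is the measurement that, according to the model, would have been observed had $a$ been applied in place of $\hat u$. Nothing in (7), (10) depends on the exosystem.

### 3.2 Approximate Regulation

The following theorem and Lemma 1 are proved in Appendix A.

**Theorem 1.** *Let $h$ be the topological entropy of an arbitrary exosystem (1).*

1) *There is an absolute constant $\psi_0>0$ such that, for the family $\mathcal M$ and every $\Lambda\ge2\sigma^\star$,*
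$$\psi_0\,\frac r\Lambda\min\Big\{1,\sqrt{\frac h\Lambda}\Big\}\ \le\ \mathbf e_\Lambda\ \le\ 57\,\frac r\Lambda\min\Big\{1,\sqrt{\frac h\Lambda}\Big\}. \tag{12}$$

2) *For the family $\mathcal N$ with $\ell\le\ell^\star$, there are $\Lambda^\star,\psi_2>0$ and, for each $\Lambda\ge\Lambda^\star$, a number $\psi_1(\Lambda)>0$, all independent of $r$ and of the exosystem, such that*
$$\psi_1(\Lambda)\,r\min\{1,\sqrt h\}\ \le\ \mathbf e_\Lambda\ \le\ \psi_2\,r\min\{1,\sqrt h\}. \tag{13}$$

3) *Suppose that the nominal plant of $\mathcal N$ has a zero with positive real part. There is $\psi_3>0$, depending only on that plant, such that every regulator, of finite gain or not, which keeps the plant state bounded and achieves accuracy $\mathbf e$ has $\mathbf e\ge\psi_3\,r\min\{1,\sqrt h\}$.*

4) *The upper bounds are achieved by the regulator (7), (10), with $\sigma=\Lambda/2$ in the case of $\mathcal M$. The plant state and the input remain bounded, and $\gamma$ is independent of $r$ and of the exosystem.*

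Item 1) measures what an internal model can add to a high-gain feedback. It improves the order of the error exactly when the exosystem produces information at a rate $h$ that is small compared with $\Lambda$. Item 2) shows that neither a normal form nor stable zero dynamics is needed. By item 3), in the presence of an unstable zero, no increase of the gain can remove the error due to entropy.

The regulators competing in the definition of $\mathbf e_\Lambda$ may be tailored to (1), whereas (10) is not. Exact knowledge of the exosystem therefore improves the asymptotic robust accuracy by at most a constant factor.

### 3.3 Exact Regulation

**Theorem 2.** *Consider the family $\mathcal M$, or the family $\mathcal N$ with $\ell\le\ell^\star$. A regulator of finite gain achieving exact regulation exists if and only if $h=0$. In that case (7), (10) is such a regulator.*

*If $h>0$, exact regulation with finite gain remains impossible when the family is reduced to the linear plants (4) with $g$ in an arbitrarily small $C^\infty$ neighbourhood of zero.*

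The proof is in Appendix B. The theorem does not conflict with [14], where chaotic exosystems are allowed but the plant is known. What positive entropy prevents is (6) with $\mathbf e=0$ and a single $\gamma$ for all the ways in which $w$ may enter the plant.

### 3.4 Exact Regulation by Linear Internal Models

We now determine how far linear designs such as that of [3] can go. A regulator is *linear* if the map $y\mapsto u$ is linear. It may be time-varying. With the nominal plant at rest, it defines a linear closed-loop map $S:v\mapsto y$. We call it *stabilising* if $\|Sv\|_T\le\gamma_0\|v\|_T$ for some $\gamma_0$ and all $v,T$.

Given an even integrable weight $N:\mathbb R\to[0,\infty]$, consider in place of (10) the continuum of oscillators $z_\omega\in\mathbb C^m$, started from zero,
$$\begin{aligned}
\dot z_\omega&=i\omega z_\omega-P(i\omega)^*\hat y, & \hat u&=\int z_\omega N(\omega)\,d\omega,\\
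\dot{\hat\xi}&=A\hat\xi+B\hat u, \qquad& \hat y&=y-C\hat\xi+\int P(i\omega)z_\omega N(\omega)\,d\omega .
\end{aligned} \tag{14}$$
This is a linear system with $z\in L^2(N\,d\omega)$ and with bounded input and output operators, so it has finite gain. Its output is real because $N$ is even.

**Theorem 3.** *For the family $\mathcal M$, or the family $\mathcal N$ with $\ell\le\ell^\star$, the following statements are equivalent.*

1) *Some stabilising linear regulator of finite gain achieves exact regulation.*
2) *The exosystem has singular spectrum.*
3) *For some weight $N$, the time-invariant regulator (7), (14) is stabilising and achieves exact regulation.*

The proof is in Appendix C. The weight depends on the exosystem. It has a small integral, but is infinite on a null set which carries the spectral measures. It plays the role of the summable sequence of weights in [3]. Unlike Theorem 1, Theorem 3 is purely an input-output statement, and boundedness of the states is not claimed.

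### 3.5 Literature Review

- *Nonlinear and repetitive regulation.* The closest work is [3], which builds on [2] and on repetitive control [10]. It proves pointwise convergence for a known period and minimum-phase plants. Our notion of convergence is weaker, and our conditions on the exosystem are necessary as well as sufficient. The structure of (14) follows the forwarding designs of [2, 3]. The impossibility result of [4] concerns finite-dimensional regulators, while ours hold in any dimension.

- *Non-periodic and uncertain exosystems.* Linear plants with countably many known frequencies are treated in [16]. For almost periodic signals and nonlinear plants, [13] removes prescribed frequencies from the error and bounds the remainder. Exosystems with finitely many modes are considered in [23] for minimum-phase nonlinear plants, and in [12] for known linear plants with unknown frequencies and noise. We are not aware of an earlier characterisation of the exosystems that admit a robust regulator.

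- *Universal prediction.* The weights in (10), and the logarithmic identity used to analyse them, come from prediction with expert advice [5, 22]. The link between compressibility and predictability of individual sequences is developed in [7]. Subtracting the response of a model from the measurement is the idea of internal model control [15]. The additional point here is an estimate that lets the weights evolve continuously inside an uncertain loop, without inverting the plant.

- *Entropy and spectrum.* Entropy is known to limit control under data-rate constraints [19], whereas no communication constraint is present here. Its relation to exact predictability of dynamical systems is studied in [11]. Our lower bound rests on theorems of Rudolph, Abramov and Sinai [1, 18, 20]. In Theorem 3, the weight is obtained by the minimax argument of Rainwater [17], in the spirit of Fatou's construction of analytic functions vanishing on a null set. The necessity part uses the Jensen inequality that underlies the classical theory of linear prediction.

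## 4 Example

Consider the plants
$$\dot x_1=x_1+x_2+f_1(w,x),\qquad \dot x_2=x_1+u+f_2(w,x),\qquad e=x_2+g(w,x),$$
with $f,g$ as in Definition 2 and $\ell\le\ell^\star$. The nominal plant is controllable and observable, has $C_0B_0=1$, and has a zero at $\lambda=1$.

*Uncertain period.* Let $\dot\vartheta=\omega$, $\dot\omega=0$, with $\vartheta$ on the circle and $\omega$ in a compact set $\Omega\subset(0,\infty)$. Orbits separate at most linearly, so $h=0$, and (7), (10) achieves exact regulation without knowing $\Omega$.

The functions $e^{ik\vartheta}\varphi(\omega)$ span a dense space, so every spectral measure is carried by $\bigcup_{k\in\mathbb Z}k\Omega$. If $\Omega$ has positive length, the normalised Lebesgue measure on $W$ is invariant and gives $\cos\vartheta$ an absolutely continuous spectral measure. Hence a stabilising linear regulator of finite gain can achieve exact regulation if and only if $\Omega$ is Lebesgue null. An uncountable set of periods can be tolerated, but no interval can.

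*Anharmonic oscillator.* Take an undamped pendulum, restricted to a closed annulus of oscillations. In action-angle coordinates this is the previous example, with $\Omega$ an interval. The exosystem is now perfectly known, and the internal model must still be nonlinear.

*Chaotic exosystem.* If $W$ contains a horseshoe, then $h>0$. By Theorem 1, the best accuracy among all regulators that keep the state bounded is of order $r\min\{1,\sqrt h\}$.

## 5 Conclusions

For the two families considered, robust mean-square regulation is governed by two classical invariants of the exosystem. Its entropy fixes the achievable accuracy up to constants. Its spectral type decides whether a linear internal model can regulate exactly.

The regulators are infinite-dimensional, and no convergence rate is claimed. The lower bounds use noises that are small in power but not in amplitude, and they use the uniformity of $\gamma$. They do not cover a small $C^1$ neighbourhood of a known plant through which $w$ is observable. That case, the exact constants in Theorem 1, and efficient finite-dimensional approximations of (10) are left open.

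## Appendix A. Proof of Theorem 1

We prove Lemma 1, study the unit (10), and then establish the upper and the lower bounds. The letter $k$ denotes constants which may change from line to line.

### A.1 Preliminaries

*Proof of Lemma 1 for $\mathcal M$.* Let $u^\star:=-q(w,0,0)$ and $\tilde q:=q(w,x,e)-q(w,0,0)$, so that
$$\dot e=-\sigma e+\tilde q+\tilde u-\sigma v.$$
Set
$$\sigma^\star:=\max\big\{5\ell(1+\sqrt{\beta/\alpha}),\ \beta+2\ell+2\ell^2/\alpha+\alpha/2\big\}.$$
By Young's inequality, $U:=V+e^2$ satisfies
$$\dot U\le-\tfrac\alpha2U+\tfrac1\sigma|\tilde u-\sigma v|^2, \tag{15}$$
which gives item 3.

Integrating the inequality for $V$ gives $\|x\|_T\le\sqrt{\beta/\alpha}\,\|e\|_T+\sqrt{V(0)/\alpha}$. Since $P$ has $L^2$ gain $1/\sigma$,
$$\|e-P\tilde u\|_T\le\tfrac15\|e\|_T+\|v\|_T+k\sqrt{U(0)} .$$
Using $\|e\|_T\le\|e-P\tilde u\|_T+\|P\tilde u\|_T$, we obtain (8), (9) with $G=P/4$ and $c=5/4$. ∎

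*Proof of Lemma 1 for $\mathcal N$.* Here $k$ depends only on the nominal plant and its stabiliser. Since $C_0B_0$ is invertible, there are linear coordinates with $x_2=C_0x$ in which
$$\dot x_1=A_{11}x_1+A_{12}x_2+f_1,\qquad \dot x_2=A_{21}x_1+A_{22}x_2+C_0B_0u+f_2 .$$
The eigenvalues of $A_{11}$ are the invariant zeros. Hence $A_{11}$ has a Green kernel $\Gamma\in L^1(\mathbb R)$: for bounded continuous $d$, the convolution $\Gamma*d$ solves $\dot x_1=A_{11}x_1+d$ on $\mathbb R$.

On continuous maps $x:W\to\mathbb R^n$, define $x\mapsto x^+$ by
$$x_2^+(w)=-g(w,x(w)),\qquad x_1^+(w)=\int_{\mathbb R}\Gamma(t)\big[A_{12}x_2^++f_1(\cdot,x)\big](\phi_{-t}w)\,dt .$$
This operator is $k\ell$-Lipschitz in the supremum norm. For small $\ell$ it has a fixed point $x^\star$, with $|x^\star|\le kr$.

Along each trajectory of (1), $x_1^\star$ is $C^1$ and solves the first state equation, and $x_2^\star+g(w,x_1^\star,x_2^\star)=0$. By the implicit function theorem, $x_2^\star$ is also $C^1$ along trajectories, with
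$$\dot x_2^\star=-\big(I+\partial_{x_2}g\big)^{-1}\big(L_sg+\partial_{x_1}g\,\dot x_1^\star\big).$$
The right-hand side is a continuous function of $w$ bounded by $kr$. The second state equation therefore defines a continuous $u^\star(w)$ with $|u^\star|\le k^\star r$.

The variable $X:=(x-x^\star(w),\chi)$ satisfies
$$\dot X=AX+B\tilde u+F,\qquad e=CX+\tilde g,\qquad |F|\le k\ell|X|+k|v|,\quad|\tilde g|\le k\ell|X| .$$
As $A$ is Hurwitz, item 3 holds for small $\ell$. With $G_0(\lambda):=(\lambda I-A)^{-1}B$ we have
$$\|X-G_0\tilde u\|_T\le k\ell\|X\|_T+k\|v\|_T+k|X(0)| .$$
For small $\ell$ this gives $\|X\|_T\le2\|G_0\tilde u\|_T+k\|v\|_T+k|X(0)|$. Since $e-P\tilde u=C(X-G_0\tilde u)+\tilde g$, inequality (9) follows with $G=k\ell^\star G_0$.

Finally, suppose $P(i\omega)a=0$ and write $G_0(i\omega)a=(x,\chi)$. Then $C_0x=0$, so $(i\omega I-A_c)\chi=0$ and $\chi=0$. The absence of imaginary zeros gives $a=0$. Thus $G_0P^{-1}$ has no imaginary pole, and it is proper because $CB$ is invertible. It is therefore bounded on a strip $0\le\operatorname{Re}\lambda\le\epsilon_0$, and (8) holds for $\ell^\star$ small. ∎

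### A.2 Study of the System (10)

Let $\mathbb E_t$ and $\operatorname{Cov}_t$ denote mean and covariance under the probability measure proportional to $e^{-\eta J_a(t)}\rho(da)$. Note that $|\hat u|\le R$ and $|\xi_a|\le bR$.

**Lemma 2.** *The regulator (7), (10) is well posed and has a finite gain independent of $r$. For $\mathcal M$ it has gain $2\sigma$.*

*Proof.* Let $p:=y-P\hat u$, so that $y_a=p+Pa$. After cancelling a factor independent of $a$, the weight of $a$ is
$$\exp\Big(-\eta\int_0^t\big(|Pa|^2+2\langle Pa,p\rangle\big)\Big).$$
Regard $\hat u(t)$ as a function of $p$. Its derivative in a direction $\Delta p$ is $-2\eta\operatorname{Cov}_t\big(a(t),\int_0^t\langle Pa,\Delta p\rangle\big)$. Hence the increments satisfy
$$|\Delta\hat u(t)|\le k_0\int_0^t|\Delta p|,\qquad k_0:=2\eta|C|bR^2=\frac1{2bb'} .$$
Picard iteration gives local existence and uniqueness, in open and in closed loop. Solutions are global because $|\hat u|\le R$ and by item 3 of Lemma 1.

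If $\Delta y=0$ on $[0,t]$, then $\Delta\hat u=0$ there. With $I=(t,t+\tau)$ we get
$$\|\Delta\hat u\|_{L^2(I)}\le k_0\tau\big(\|\Delta y\|_{L^2(I)}+|C|b\,\|\Delta\hat u\|_{L^2(I)}\big).$$
If $k_0\tau|C|b\le1/2$, the gain from $\Delta y$ to $\Delta\hat u$ on $I$ is at most $2k_0\tau$. For $\mathcal M$ we have $b=b'=1/\sigma$, and this gain is at most $\sigma/2$ when $\tau\le1/(2\sigma)$. ∎

**Lemma 3.** *Let $\tilde p:=y-P\tilde u$. Along every closed-loop solution,*
$$\|y\|\le2\|\tilde p\|+2\sqrt{h/\eta}. \tag{16}$$

*Proof.* Put $Y(t):=(\mathbb E_t|y_a|^2)^{1/2}$. We first bound $y$ by $Y$. The variable $\delta:=\mathbb E_t\xi_a-\hat\xi$ satisfies
$$\dot\delta=A\delta-\eta\operatorname{Cov}_t(\xi_a,|y_a|^2),\qquad\delta(0)=0,\qquad y=\mathbb E_ty_a-C\delta .$$
For any two candidates $a,a'$,
$$|\xi_a-\xi_{a'}|\le2bR,\qquad \big||y_a|^2-|y_{a'}|^2\big|\le2|C|bR\,(|y_a|+|y_{a'}|).$$
The covariance is half the mean of the product of these two differences over independent $a,a'$. Therefore
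$$\eta\,|\operatorname{Cov}_t(\xi_a,|y_a|^2)|\le4\eta|C|b^2R^2\,Y=Y/b' .$$
It follows that $\|C\delta\|_T\le\|Y\|_T$, and hence $\|y\|_T\le2\|Y\|_T$.

Next, differentiating $\log\int e^{-\eta J_a}d\rho$ gives
$$\|Y\|_T^2=-\frac1\eta\log\int e^{-\eta J_a(T)}\rho(da). \tag{17}$$

Fix $\epsilon>0$. By the uniform continuity of $u^\star$ and the definition of $h$, there are an integer $L$ and at most $e^{(h+\epsilon)L}$ orbit segments of duration $L$ with the following property: on any other such segment, $u^\star$ is uniformly within $\epsilon/2$ of its values on one of them. Approximating these finitely many functions within $\epsilon/2$ by words, we obtain a dictionary, say the $j$-th. The set
$$\mathcal B_T:=\{a:\ |a(t)-u^\star(w(t))|\le\epsilon\ \text{ for }0\le t\le T\}$$
then satisfies $\rho(\mathcal B_T)\ge2^{-j}e^{-(h+\epsilon)(T+L)}$.

Since $y_a=\tilde p+P(a-u^\star(w))$, every $a\in\mathcal B_T$ has $\sqrt{J_a(T)}\le\|\tilde p\|_T+|C|b\,\epsilon\sqrt T$. Restricting the integral in (17) to $\mathcal B_T$ yields
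$$\|Y\|_T\le\|\tilde p\|_T+|C|b\,\epsilon\sqrt T+\eta^{-1/2}\big((h+\epsilon)(T+L)+j\log2\big)^{1/2}.$$
Divide by $\sqrt T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

### A.3 Proof of the Upper Bounds and of Item 4)

Since $|\hat u|\le R$, the plant state, $u$, $y$ and $\tilde p$ are bounded. Apply (8) and Plancherel's theorem to $\tilde u$ truncated at time $T$. The energy of the response of $P$ after $T$ is bounded uniformly in $T$, so $\|G\tilde u\|_T\le\frac14\|P\tilde u\|_T+k$. With (9), this gives
$$\|\tilde p\|\le\tfrac14\|P\tilde u\|+(c+1)\|v\|,\qquad \|e\|\le\tfrac54\|P\tilde u\|+c\|v\| .$$
By (16), $\|P\tilde u\|\le\|y\|+\|\tilde p\|\le3\|\tilde p\|+2\sqrt{h/\eta}$. All these quantities are finite, and so
$$\|P\tilde u\|\le12(c+1)\|v\|+8\sqrt{h/\eta}.$$
We also have $\|P\tilde u\|\le2|C|bR$. Consequently
$$\|e\|\le(16c+15)\|v\|+\min\Big\{10\sqrt{h/\eta},\ \tfrac52|C|bR\Big\}.$$

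For $\mathcal N$, both $R$ and $\eta^{-1/2}$ are constant multiples of $r$, which gives the upper bound in (13). For $\mathcal M$ we have $\eta=\sigma^3/(4r^2)$, and the minimum equals $\min\{20rh^{1/2}\sigma^{-3/2},\,5r/(2\sigma)\}$. Taking $\sigma=\Lambda/2$ gives the upper bound in (12). Lemma 2 provides the required gains. ∎

*Remark 1.* Suppose that the inequalities of Definition 1 hold only for $|x|,|e|\le\mathbf s$. This is the situation of [3], where $V$ is a multiple of $x^\top P_x(t)x$. If $|v|\le r/\sigma$ and $\sigma>18r^2/(\alpha\mathbf s^2)$, then (15) shows that $\{U\le\mathbf s^2\}$ is forward invariant. The upper bound in (12) therefore remains valid for such noises and for initial states in this set.

### A.4 Construction of an Unpredictable Disturbance

We use the following results from ergodic theory. A *special flow* over a measure-preserving automorphism $\Theta$, with a positive roof function, moves upwards at unit speed above each base point $z$ until it reaches the roof, and then restarts from $\Theta z$.

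- *Variational principle* [8]. The number $h$ is the supremum of the entropies $h_\mu(\phi_1)$ over the ergodic invariant probability measures $\mu$ of the flow.
- *Rudolph's theorem* [18]. Given two positive numbers with irrational ratio, every aperiodic ergodic flow on a Lebesgue probability space is isomorphic to a special flow whose roof takes only these two values.
- *Abramov's formula* [1]. The entropy of the base automorphism equals the entropy of the special flow multiplied by the mean of the roof.
- *Sinai's factor theorem* [20]. An ergodic automorphism $\Theta$ of entropy at least $\log16$ admits a measurable function $\zeta$, with values in $\{1,\dots,16\}$, such that the variables $\zeta\circ\Theta^j$ are independent and uniformly distributed.

**Proposition 1.** *Given the nominal plant and $\Lambda>0$, there is $\psi>0$ with the following property. For every exosystem with $h>0$ and every $\epsilon>0$, there is a smooth $g_\epsilon$ with $|g_\epsilon|,|L_sg_\epsilon|\le1$ on $W$ such that, for every $r>0$ and every regulator of gain $\Lambda$, the plant (4) with $g=rg_\epsilon$ and $x(0)=0$ admits an initial state $w(0)$ and a noise $v$ satisfying*
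$$\|v\|\le\epsilon r,\qquad\|y\|\ge\psi\,r\min\{1,\sqrt h\}. \tag{18}$$
*If the nominal plant has a zero with positive real part, the same holds for all regulators that keep the plant state bounded, with $\psi$ depending only on the nominal plant.*

*Proof.* Let $\bar h:=\min\{1,h\}$ and $M:=\max\{M_0,6/\bar h\}$. The number $M_0\ge1$ and a unit vector $\mathbf n\in\mathbb R^m$ will be chosen depending only on the nominal plant.

*Step 1: codes.* A *code* is a sequence $(\tau_j,\zeta_j)_{j\ge0}$ of durations $\tau_j\in\{M,\sqrt2M\}$ and symbols $\zeta_j\in\{1,\dots,16\}$. Put $t_j:=\tau_0+\dots+\tau_{j-1}$. Let $\theta$ equal $\zeta_j/16$ on $[t_j,t_{j+1})$ and vanish for negative times. Define
$$d(t):=\frac r2\,\mathbf n\int_{t-1}^t\theta(t')\,dt' .$$
To each code corresponds the solution of the loop formed by the regulator and
$$\dot x=A_0x+B_0u,\qquad x(0)=0,\qquad y=C_0x+d.$$
We shall classify the indices of each code as *good* or *bad*, so that the following holds.

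$(\ast)$ If two codes have the same first $j$ terms, and $j$ is good for both, then they have the same symbol $\zeta_j$.

Consider two codes with the same first $j$ terms and different $\zeta_j$, and denote differences by $\Delta$. The two solutions coincide on $[0,t_j]$. On $[t_j,t_j+M)$, $\Delta\theta$ is a constant of modulus at least $1/16$.

*Step 2: regulators of gain $\Lambda$.* Take $M_0=1$ and any $\mathbf n$. Let $\tau:=\min\{1,1/\Lambda\}$ and $I_j:=(t_j,t_j+\tau)$. By (5),
$$\frac r{32}\sqrt{\frac{\tau^3}3}\le\|\Delta d\|_{L^2(I_j)}\le\Big(1+\Lambda\int_0^1|C_0e^{A_0t}B_0|\,dt\Big)\|\Delta y\|_{L^2(I_j)} . \tag{19}$$
Thus $\|\Delta y\|_{L^2(I_j)}\ge2\delta_0r$, where $\delta_0>0$ depends only on $\Lambda$ and the nominal plant. Call $j$ good if $\|y\|_{L^2(I_j)}<\delta_0r$. Then $(\ast)$ holds.

*Step 3: plants with an unstable zero.* Let $z$ be a zero with $\kappa:=\operatorname{Re}z>0$. There are row vectors $l_1,l_2$, not both zero, such that
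$$l_1(A_0-zI)+l_2C_0=0,\qquad l_1B_0=0.$$
Stabilisability gives $l_2\ne0$. Choose $\mathbf n$ with $l_2\mathbf n\ne0$. We have $l_1\dot x=z\,l_1x-l_2(y-d)$, so boundedness of $x$ implies
$$l_1x(t_j)=\int_0^\infty e^{-zt}\,l_2(y-d)(t_j+t)\,dt .$$
Since $\Delta x(t_j)=0$,
$$\int_0^\infty e^{-zt}l_2\Delta y(t_j+t)\,dt=\frac r2\,l_2\mathbf n\,\frac{1-e^{-z}}z\int_0^\infty e^{-zt}\Delta\theta(t_j+t)\,dt .$$
The last integral has modulus at least $1/(16|z|)-2e^{-\kappa M}/\kappa$, which exceeds $1/(32|z|)$ if $M_0$ is large. The left-hand side therefore has modulus at least $2\delta_0r$, where $\delta_0>0$ depends only on the nominal plant. Call $j$ good if
$$\Big|\int_0^\infty e^{-zt}l_2\,y(t_j+t)\,dt\Big|<\delta_0r.$$
Again $(\ast)$ holds.

*Step 4: counting.* Let $E_n$ be the set of strings $(\zeta_0,\dots,\zeta_{n-1})$ arising from codes with at most $n/4$ bad indices below $n$. By $(\ast)$ and induction on $j$, such a string is determined by the first $n$ durations, the set of bad indices below $n$, and the symbols at these indices. Hence $E_n$ has at most $2^n\cdot2^n\cdot16^{n/4}=8^n$ elements.

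A string of independent uniform symbols thus lies in $E_n$ with probability at most $2^{-n}$. By the Borel–Cantelli lemma, almost every symbol sequence has the following property: whatever the durations, more than $n/4$ of the first $n$ indices are bad, for all large $n$.

For such a code we claim that
$$\int_0^{t_n}|y|^2\ge k^{-1}r^2n-O(1),$$
where $k$ has the same dependence as $\delta_0$. In the case of Step 2 this is immediate, since the intervals $I_j$ are disjoint. In the case of Step 3, the Cauchy–Schwarz inequality gives, for each bad $j$,
$$\int_{t_j}^\infty e^{-\kappa(t-t_j)}|y|^2dt\ge\kappa\delta_0^2r^2/|l_2|^2.$$
Sum over $j<n$, and use the boundedness of $y$ together with
$$\sum_{j<n,\ t_j\le t}e^{-\kappa(t-t_j)}\le\frac{\min\{1,e^{-\kappa(t-t_n)}\}}{1-e^{-\kappa}} .$$
This proves the claim. Since $t_n\le\sqrt2Mn$ and $M\le(M_0+6)/\bar h$, we conclude that $\|y\|\ge\psi r\sqrt{\bar h}$.

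*Step 5: realisation by the exosystem.* Choose an ergodic invariant $\mu$ with $h_\mu(\phi_1)>\bar h/2$. Having positive entropy, it is aperiodic. Represent the flow as a special flow with roof values $M$ and $\sqrt2M$. Its base is ergodic, with entropy at least $M\bar h/2\ge3>\log16$. Let $\zeta$ be given by Sinai's theorem, and let $q^\sharp:W\to[0,1]$ be the measurable function equal to $\zeta/16$ above each base point.

Choose a smooth $q$, with values in $[0,1]$, such that $\int|q-q^\sharp|^2d\mu\le\epsilon^2$. Put
$$g_\epsilon(w):=\frac12\,\mathbf n\int_0^1q(\phi_{-t}w)\,dt .$$
Then $L_sg_\epsilon=\frac12\mathbf n\,(q-q\circ\phi_{-1})$, so $g_\epsilon$ satisfies the required bounds. It depends neither on $r$ nor on the regulator.

Now fix $r$ and the regulator. Take a $\mu$-typical orbit, and choose the origin of time at one of its passages through the base. For almost all $t\ge0$, $q^\sharp(w(t))$ is the function $\theta$ of a code whose symbols have the property of Step 4. By Birkhoff's theorem, $\|(q-q^\sharp)(w)\|\le\epsilon$.

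The noise $v:=d-rg_\epsilon(w)$ is bounded. For $t\ge1$ it equals $\frac r2\mathbf n$ times a moving average of $(q^\sharp-q)(w)$, so $\|v\|\le\epsilon r$. With this noise the measurement is $y=C_0x+d$, and (18) follows. ∎

*Remark 2.* Let $W$ be the suspension, with unit return time, of a Sturmian subshift of a horseshoe. It has zero entropy. Choose a smooth $g$ which, during each passage, equals the current symbol, $0$ or $1$, times a fixed bump that is nonzero on $(0,1)$. Take $v=0$ and any regulator of finite gain.

Every Sturmian word extends to one that has two continuations. By the second inequality in (19), one of the two produces an error whose $L^2$ norm on the next unit interval exceeds a fixed positive number. Repeating this choice gives a trajectory along which $e(t)$ does not tend to zero.

### A.5 Proof of the Lower Bounds

There is nothing to prove if $h=0$. Otherwise, (6), (18) and $y=e+v$ give
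$$\psi\,r\min\{1,\sqrt h\}\le\mathbf e+(\gamma+1)\,\epsilon r . \tag{20}$$
Letting $\epsilon\to0$ proves the lower bound in (13), as well as item 3).

For (12), restrict attention to the plants $\dot e=q(w)+u$, and use the time $\Lambda t$ and the input $u/\Lambda$. The norms $\|\cdot\|$ are unchanged, the regulator has gain $1$, and $r,h$ become $r/\Lambda$, $h/\Lambda$. Apply (20) to the integrator with gain $1$, for which $\psi$ is an absolute constant. ∎

## Appendix B. Proof of Theorem 2

If $h=0$, item 4) of Theorem 1 gives exact regulation.

Let $h>0$, and suppose that a regulator of finite gain satisfies (6) with $\mathbf e=0$ for the plants (4), for all $g$ in some $C^\infty$ neighbourhood of zero. Choose $\epsilon$ with $(\gamma+1)\epsilon<\psi\min\{1,\sqrt h\}$. Then choose the amplitude $r$ in Proposition 1 so small that $rg_\epsilon$ lies in that neighbourhood. Inequality (20) gives a contradiction. ∎

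## Appendix C. Proof of Theorem 3

Statement 3) trivially implies 1). We prove that 2) implies 3) in Sections C.1 and C.2, and that 1) implies 2) in Section C.3. Let $\Pi_\epsilon(\omega):=\epsilon/(\pi(\epsilon^2+\omega^2))$ be the Poisson kernel.

### C.1 Preliminaries

Assume that the spectrum is singular, and let $(q_j)_{j\ge1}$ be dense in $C(W;\mathbb R)$. For an invariant probability measure $\mu$ and a compactly supported continuous $\varphi:\mathbb R\to[0,1]$, put
$$F_j(\mu,\varphi):=\int\varphi\,d\omega+\int(1-\varphi)\,d\Sigma_{q_j,\mu}.$$
This function is affine in each argument. By Lévy's continuity theorem it is continuous in $\mu$, which ranges over a compact convex set. Singularity gives $\inf_\varphi F_j(\mu,\varphi)=0$ for each $\mu$.

By the minimax theorem [21], $\inf_\varphi\max_\mu F_j=0$. For each $l\ge1$, choose $\varphi_{jl}$ with $\max_\mu F_j(\mu,\varphi_{jl})\le2^{-j-l}$, and set
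$$N(\omega):=\kappa_0\sum_{j,l\ge1}\big(\varphi_{jl}(\omega)+\varphi_{jl}(-\omega)\big).$$
This weight is even and integrable. For all $j$ and $\mu$, the sum $\sum_l(1-\varphi_{jl})$ is integrable with respect to $\Sigma_{q_j,\mu}$. Therefore $N=\infty$ almost everywhere for $\Sigma_{q_j,\mu}$.

We take $\kappa_0>0$ so small that
$$D:=\int(i\omega I-A)^{-1}B\,P(i\omega)^*N(\omega)\,d\omega$$
satisfies $b'|D|\le1$. Finally, let $\nu(\omega):=\pi N(\omega)\,|P(i\omega)^{-1}|^{-2}$.

**Lemma 4.** *Let $H$ be a transfer matrix, analytic for $\operatorname{Re}\lambda>0$ and bounded on each half-plane $\operatorname{Re}\lambda\ge\epsilon>0$, such that*
$$|H(\epsilon+i\omega)|\le\frac{k}{1+(\Pi_\epsilon*\nu)(\omega)}\qquad\text{for }0<\epsilon\le\epsilon_0 .$$
*Then $\|H[q(w)]\|=0$ for every continuous $q:W\to\mathbb R^m$ and every trajectory of (1).*

*Proof.* Fix the trajectory. For a scalar $q$, let $\hat q$ be the Laplace transform of $q(w(\cdot))$, and put
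$$\Sigma^\epsilon(d\omega):=\frac\epsilon\pi|\hat q(\epsilon+i\omega)|^2d\omega,\qquad \mathcal I_\epsilon(q):=\int\frac{d\Sigma^\epsilon}{(1+\Pi_\epsilon*\nu)^2}.$$
With $\epsilon=1/(2T)$, any signal $a$ satisfies $T^{-1}\|a\|_T^2\le6\epsilon\int_0^\infty e^{-2\epsilon t}|a|^2dt$. By Plancherel's theorem it thus suffices to show that $\mathcal I_\epsilon(q)\to0$ as $\epsilon\to0$, for each scalar $q$. Since $\mathcal I_\epsilon^{1/2}$ is a seminorm bounded by the supremum norm, we may take $q=q_j$.

Let $\mu_\epsilon$ be the image of the probability measure $2\epsilon e^{-2\epsilon t}dt$ under $t\mapsto w(t)$. For $\tau\ge0$,
$$\int e^{i\omega\tau}\,\Sigma^\epsilon(d\omega)=e^{-\epsilon\tau}\int q_j\cdot(q_j\circ\phi_\tau)\,d\mu_\epsilon .$$
Every sequence $\epsilon\to0$ has a subsequence along which $\mu_\epsilon$ converges weakly to an invariant measure $\mu$. Along it, $\Sigma^\epsilon$ converges weakly to $\Sigma_{q_j,\mu}$, by Lévy's theorem.

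Let $\nu_n\uparrow\nu$ be obtained by truncating the sum that defines $N$. Each $\nu_n$ is continuous and compactly supported, so $\Pi_\epsilon*\nu_n\to\nu_n$ uniformly. Along the subsequence,
$$\limsup\mathcal I_\epsilon(q_j)\le\int(1+\nu_n)^{-2}\,d\Sigma_{q_j,\mu}.$$
The right-hand side tends to zero as $n\to\infty$, because $\nu=\infty$ almost everywhere for $\Sigma_{q_j,\mu}$. ∎

### C.2 Stability Analysis

Let $p:=y-P\hat u$. From (14), $\hat y=(I+K)^{-1}p$ and $\hat u=-Qp$, where
$$K(\lambda):=\int\frac{P(i\omega)P(i\omega)^*}{\lambda-i\omega}N\,d\omega,\qquad Q(\lambda):=\Big(\int\frac{P(i\omega)^*}{\lambda-i\omega}N\,d\omega\Big)(I+K(\lambda))^{-1}.$$
The Hermitian part of $K(\epsilon+i\omega)$ is at least $(\Pi_\epsilon*\nu)(\omega)I$. Hence $|(I+K)^{-1}|\le(1+\Pi_\epsilon*\nu)^{-1}$ and $|Q(\lambda)|\le k/\operatorname{Re}\lambda$.

The variable $\delta:=\int(i\omega I-A)^{-1}Bz_\omega N\,d\omega-\hat\xi$ satisfies $\dot\delta=A\delta-D\hat y$ and $y=\hat y-C\delta$. Therefore $y=S_0p$, with
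$$S_0:=I-PQ=\big(I+C(\lambda I-A)^{-1}D\big)(I+K)^{-1},\qquad|S_0(\epsilon+i\omega)|\le\frac2{1+(\Pi_\epsilon*\nu)(\omega)} . \tag{21}$$

In particular $|PQ|\le3$. By (8), $|GQ|\le3/4$ for $0<\operatorname{Re}\lambda\le\epsilon_0$. Since $GQ$ is analytic and bounded for $\operatorname{Re}\lambda\ge\epsilon_0$, the maximum principle extends this bound to the whole right half-plane.

On the strip we also have $G(QP-I)=-GP^{-1}S_0P$. By (8) and (21), Lemma 4 applies to both $S_0P$ and $G(QP-I)$.

Put $\tilde p:=y-P\tilde u=p+Pu^\star$, where $u^\star$ stands for $u^\star(w(\cdot))$. Then
$$G\tilde u=G(QP-I)u^\star-GQ\,\tilde p,\qquad y=S_0\tilde p-S_0Pu^\star .$$
Substituting the first identity into (9), and using (21) in the second, we get
$$\tfrac14\|\tilde p\|_T\le\|G(QP-I)u^\star\|_T+(c+1)\|v\|_T+c_0,\qquad\|y\|_T\le2\|\tilde p\|_T+\|S_0Pu^\star\|_T .$$
These inequalities bound $\|y\|_T$, and hence $\hat u$, on bounded intervals. Solutions are thus complete by item 3 of Lemma 1. For the nominal plant at rest, $u^\star=0$ and $c_0=0$, so the regulator is stabilising. In general, Lemma 4 gives $\|e\|\le(8c+9)\|v\|$, which proves 3). ∎

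### C.3 Necessity of Singular Spectrum

Assume 1), and suppose that some $\Sigma:=\Sigma_{q,\mu}$ has a nonzero absolutely continuous part. This property of $q$ is open in $L^2(\mu)$ and is preserved by scaling. We may thus assume that $q$ is smooth and that, for a fixed unit vector $\mathbf n$, the plant (4) with $g=\mathbf n\,q$ belongs to the family. With $v=0$ and $x(0)=0$, exact regulation gives $\|S[\mathbf n\,q(w)]\|=0$ for every trajectory.

Extend $S$ to complex signals, let $e_\lambda(t):=e^{\lambda t}\mathbf n$, and define the entire functions
$$s_T(\lambda):=\frac1T\int_0^Te^{-\lambda t}\,\mathbf n^\top(Se_\lambda)(t)\,dt .$$
We establish three properties.

(a) *$|s_T(\lambda)|\le\gamma_0$ for $\operatorname{Re}\lambda\ge0$.* On $[0,T]$, the weight $e^{-2t\operatorname{Re}\lambda}$ is a positive mixture of indicators of intervals $[0,T']$. Hence $S$ has gain at most $\gamma_0$ in the corresponding weighted norm, and the Cauchy–Schwarz inequality gives the claim.

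(b) *$\int|s_T(i\omega)|^2\,\Sigma(d\omega)\to0$ as $T\to\infty$.* Under $\mu$, the signal $\mathbf n\,q(w)$ has the same second moments as $e_{i\omega}$ under $\Sigma$. Since $S$ is a bounded linear operator on $L^2(0,T)$,
$$\int|s_T(i\omega)|^2d\Sigma\le\frac1T\int\|Se_{i\omega}\|_T^2\,d\Sigma=\frac1T\int\|S[\mathbf n\,q(w)]\|_T^2\,d\mu .$$
The last expression tends to zero by dominated convergence.

(c) *There is $\lambda_0>0$ such that $|s_T(\lambda_0)|\ge1/2$ for all $T$.* The causal operator $Z:=S-I$ maps $v$ to $C_0x$ and has norm at most $\gamma_0+1$. Suppose that $v$ vanishes on $[0,t]$. Then (5) and the strict properness of the plant give, for small $\tau$,
$$\|Zv\|_{L^2(t,t+2\tau)}\le k\tau\,\|v\|_{L^2(t,t+2\tau)},$$
with $k$ independent of $t$ and $\tau$.

Divide the time axis into intervals of length $\tau$, and write $Z=\sum_{j\ge0}Z_j$, where $Z_j$ is the $j$-th block subdiagonal. The operators $Z_0$ and $Z_1$ have norm at most $k\tau$, and the others have norm at most $\gamma_0+1$. Replacing $Z_j$ by $e^{-\lambda_0t}Z_je^{\lambda_0t}$ multiplies these bounds by at most $e^{-\lambda_0\tau(j-1)}$. Therefore
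$$|s_T(\lambda_0)-1|\le(e^{\lambda_0\tau}+1)\,k\tau+\frac{\gamma_0+1}{e^{\lambda_0\tau}-1}.$$
Fix the product $\lambda_0\tau$ large enough, and then take $\tau$ small enough. This proves (c).

By (b), there is a sequence $T_n\to\infty$ such that $s_{T_n}(i\omega)\to0$ on a set of positive Lebesgue measure. By (a), Jensen's inequality for bounded analytic functions applies and gives
$$\log|s_{T_n}(\lambda_0)|\le\int\log|s_{T_n}(i\omega)|\,\Pi_{\lambda_0}(\omega)\,d\omega .$$
The logarithms are bounded above by $\log\gamma_0$, so the right-hand side tends to $-\infty$ by Fatou's lemma. This contradicts (c). ∎
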